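\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par{\em Proof}:}{\hfill$\square$\par}

\begin{document}
\title{Lost Luck in Post-Selections:\\ A Counterexample and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this theoretical note is Post-Selection, the choice of a trained network by its validation error. Weng's Lost-Luck Theorem asserts that the chosen network has the same expected test error as every discarded one, and that the average validation error is the best estimate of it. Can that theorem be proved more simply? It cannot be proved at all, because both assertions fail for two of Weng's own classifiers. We therefore fall short of a full-strength proof and give a corrected theorem instead. For classifiers ranked on independent samples, with ties broken at random, all ranks have the same expected test error if and only if all the classifiers have the same risk. The proof pairs each validation outcome with its mirror image. Weng's other principal claim, that guessing can reach zero error under input and nested cross-validation, is true for consistently labeled data. We prove it in full, in a few lines, for all data splits at once.
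\end{abstract}

\section{Introduction}

A trainer fits $n$ networks, ranks them on a validation set, and keeps the first. Weng \cite{Weng24} calls this step Post-Selection and calls its winner the luckiest network.

Weng \cite{Weng23,Weng22} introduced two guessing classifiers, Nearest Neighbor With Threshold (NNWT) and Pure-Guess Nearest Neighbor (PGNN), and showed that Post-Selection drives their validation errors to zero. Theorems~4 and~5 of \cite{Weng24} carry this over to cross-validation by citing those two papers for each fold. Theorem~2 of \cite{Weng24}, the Lost-Luck Theorem, makes the much stronger claim that Post-Selection gains nothing in a future test. A later experimental paper \cite{Wu24} treats that claim as proved.

Is the winner's advantage really lost?

Earlier work suggests that only a part of it is. The optimism of a winning score is well known \cite{Jensen00,Smith06,Cawley10}. Bajgar et al.\ \cite{Bajgar18}, whose work is closest to our question, computed the expected test performance of the best of $n$ independent runs. In their Gaussian model, its gain over the mean is proportional to the correlation between validation and test scores. Wolpert \cite{Wolpert96} showed that selection gains nothing off the training set, but only on average over all target functions.

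This note makes three contributions.

(1) A counterexample. The Lost-Luck Theorem is false even for two networks and an arbitrarily large validation set.

(2) A corrected theorem. One inequality determines exactly when luck is lost, for every number of networks and every validation size. Comparing two classifiers on common data is the matched-samples selection problem studied by Tamhane \cite{Tamhane80}. Our mirror-image step is the classical likelihood-ratio argument for majority rule, familiar from Condorcet's jury theorem and the Neyman--Pearson lemma. What we add is its summation over ranks and the resulting characterization, for which we know no earlier source.

(3) A self-contained proof of both cross-validation theorems. The idea that the correct labeling is one of the possible guesses is Weng's \cite{Weng23,Weng22}. Our simplification is modest: a single table of guesses serves both classifiers and all folds.

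Section~\ref{SE:Post} defines the classifiers, and Section~\ref{SE:Proto} fixes the sampling protocol. Section~\ref{SE:LL} refutes and repairs the Lost-Luck Theorem. Sections~\ref{SE:CV} and~\ref{SE:Nest} treat input and nested cross-validation. Section~\ref{SE:Report} considers what to report, and Section~\ref{SE:Concl} concludes.

\section{Post-Selection}
\label{SE:Post}

Inputs lie in a metric space $X$ and labels in a finite set $Z$. As in \cite{Weng24}, $F$, $V$ and $T$ denote the fit, validation and test sets. We write $e(\theta,V)$ for the fraction of $V$ that network $\theta$ misclassifies, and likewise for $T$.

An NNWT classifier \cite{Weng23} consists of a finite nonempty fit set $F$, a threshold $d\ge0$ chosen by the trainer, and a table of guesses $g$. If a query $x$ is at distance at most $d$ from its nearest input in $F$, the output is that input's label. Otherwise the output is $g(x)$. The entries of $g$ are independent and uniform on $Z$, and each is drawn when first needed. Following \cite{Weng24}, PGNN is the case $d=0$. Post-Selection may redraw the table as often as the trainer wishes.

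\section{Experimental Protocols}
\label{SE:Proto}

Fix a data distribution and $n\ge2$ trained networks $\theta_1,\dots,\theta_n$. They may come from random seeds, a grid of hyperparameters, or any other procedure that does not use $V$ or $T$. The $m\ge1$ samples of $V$ and the samples of $T$ are drawn independently from the data distribution. If the input distribution has no atoms, then $F$, $V$ and $T$ are almost surely disjoint.

Let $\ell_i\in\{0,1\}$ indicate that $\theta_i$ errs on a sample. We assume that the vectors $(\ell_1,\dots,\ell_n)$ are independent and identically distributed across the samples of $V$ and $T$. This holds for deterministic networks and for networks that guess afresh on each sample. The dependence among networks on a single sample is arbitrary. The {\em risk} of $\theta_i$ is $r_i=\E\ell_i$.

Rank the networks by increasing validation error, breaking ties by an independent, uniformly random ordering. Let $(k)$ be the index of the network of rank $k$, so that $\theta_{(1)}$ is the luckiest. Since $T$ is independent of the ranking, the expected test error at rank $k$ is
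\[
\mu_k=\E e(\theta_{(k)},T)=\E r_{(k)} .
\]
Finally, let $\bar e=\frac1n\sum_{i=1}^n e(\theta_i,V)$.

\section{Lost-Luck Theorem}
\label{SE:LL}

\subsection{The Claim}

Theorem~2 of \cite{Weng24} asserts the following.
\begin{itemize}
\item[(L1)] $\mu_1=\mu_2=\dots=\mu_n$.
\item[(L2)] For every network, including the luckiest, $\bar e$ is the minimum mean square error (MSE) estimate of its error in a future test.
\end{itemize}
The equality in \cite{Weng24} takes expectations over $T$ alone. We have also averaged over $V$, which only weakens the claim.

The argument in \cite{Weng24} rests on the fact that $\bar e$ minimizes $\sum_i(c-e(\theta_i,V))^2$ over $c$. That fact concerns a network picked uniformly at random. It does not apply to a network picked because of its score.

\subsection{A Counterexample}

Let the input be uniform on $[0,1]\cup[3,4]$, with label $0$ on the first interval and label $1$ on the second. Let $F$ contain a sample from each interval. Let $\theta_1$ and $\theta_2$ be NNWT with thresholds $1$ and $0$, respectively. Both fit $F$ perfectly.

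\begin{theorem}[Luck need not be lost]
\label{TM:False}
In this example, (L1) and (L2) both fail for every $m\ge4$, however ties are broken.
\end{theorem}
\begin{proof}
The nearest neighbor of a query lies in the query's own interval, at distance at most $1$. Thus $\theta_1$ never errs. Network $\theta_2$ almost surely guesses on every sample, so $r_2=1/2$. It can rank first only if all its $m$ guesses on $V$ are right. Hence
\[
\mu_1\le 2^{-m-1}\le\tfrac1{32},\qquad
\mu_2=\tfrac12-\mu_1\ge\tfrac{15}{32},
\]
which refutes (L1).

Let the quantity to be estimated, $Y$, be either $e(\theta_{(1)},T)$ or $r_{(1)}$. In both cases $0\le Y\le1$ and $\E Y=\mu_1$. The luckiest validation error is $0$, so its MSE is $\E Y^2\le\mu_1\le1/32$. On the other hand, $\E\bar e=1/4$, so
\[
\E(\bar e-Y)^2\ge\left(\tfrac14-\mu_1\right)^2
\ge\tfrac{49}{1024}>\tfrac1{32}.
\]
This refutes (L2).
\end{proof}

As $m$ grows, the bias of $\bar e$ tends to $1/4$, so the claim is not approximately true either. The informal proviso in \cite{Weng24}, that nothing be known about abstraction inside the networks, does not exclude this example. That paper itself describes NNWT as lacking abstraction, and concealing which network is which by a random shuffle changes none of the bounds. The example also refutes Theorem~3 of \cite{Weng24}, which is (L2) for searched architectures.

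\subsection{Comparing Two Networks}

To see when (L1) does hold, consider any two networks $\theta_i$ and $\theta_j$ with $r_i\le r_j$. Put $s_{ij}=1$ if $\theta_i$ ranks ahead of $\theta_j$, and $s_{ij}=-1$ otherwise. We show that
\begin{equation}
\label{EQ:pair}
\E s_{ij}\ge r_j-r_i .
\end{equation}

Let $u\in\{-1,0,1\}^m$ list the values of $\ell_j-\ell_i$ on $V$. Let $S(u)$ be the sum of its entries and $P(u)$ its probability. Each entry is $1$ with some probability $p$ and $-1$ with some probability $q$, where $p-q=\E u_1=r_j-r_i\ge0$. If $u$ has $a$ entries equal to $1$ and $b\le a$ entries equal to $-1$, then, with $0^0=1$,
\begin{multline*}
P(u)-P(-u)\\
=(pq)^b(1-p-q)^{m-a-b}\,(p^{a-b}-q^{a-b}).
\end{multline*}
This is zero when $S(u)=0$ and nonnegative when $S(u)>0$.

Ties are broken fairly, so $\E s_{ij}=\E\sgn S(u)$, where $\sgn0=0$. The function $\sgn S(u)-u_1$ is odd in $u$. When we pair $u$ with $-u$, the terms with $S(u)=0$ cancel, leaving
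\begin{multline*}
\E s_{ij}-(r_j-r_i)=\E\,[\sgn S(u)-u_1]\\
=\sum_{u:\,S(u)>0}(1-u_1)\bigl(P(u)-P(-u)\bigr)\ge0 .
\end{multline*}
This proves Eq.~\eqref{EQ:pair}. For $m=1$ the sum vanishes.

\subsection{When Luck Is Lost}

Adding Eq.~\eqref{EQ:pair} over all pairs gives the corrected theorem.

\begin{theorem}[Lost Luck, corrected]
\label{TM:LL}
Under the protocol of Section~\ref{SE:Proto}, for all $n\ge2$ and $m\ge1$,
\begin{equation}
\label{EQ:main}
\sum_{k<l}(\mu_l-\mu_k)\ \ge\ \sum_{i<j}(r_j-r_i)^2 ,
\end{equation}
with equality when $m=1$. In particular, (L1) holds if and only if $r_1=\dots=r_n$.
\end{theorem}
\begin{proof}
Neither side depends on how the networks are numbered, so assume $r_1\le\dots\le r_n$. Listing the pairs of networks first by rank and then by index gives
\[
\sum_{k<l}(r_{(l)}-r_{(k)})=\sum_{i<j}s_{ij}\,(r_j-r_i).
\]
Take expectations and apply Eq.~\eqref{EQ:pair} to obtain Eq.~\eqref{EQ:main}, with equality for $m=1$. Under (L1) its left side is zero, so the risks are equal. Conversely, if all risks equal $r$, then $\mu_k=\E r_{(k)}=r$ for every $k$.
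\end{proof}

Further randomness does not restore (L1). Suppose that $F$, the seeds, the hyperparameters, or the data distribution itself are random, and that the protocol holds given them. Averaging Eq.~\eqref{EQ:main} shows that the ranks have equal overall expected test errors if and only if the risks are almost surely equal.

Theorem~\ref{TM:LL} does not say that the winner always beats the average. Take $m=1$, two identical networks of risk $2/5$, and a third that is right exactly when they are wrong. Then $\mu_1=\frac35\cdot\frac25+\frac25\cdot\frac35=\frac{12}{25}$, which exceeds the average risk $\frac7{15}$.

\subsection{What the Average Estimates}

Claim (L2) also needs a restriction on the competing estimates. Otherwise, when all risks equal $r$, the constant $r$ estimates them without error. The following version holds.

\begin{theorem}[Average under equal risks]
\label{TM:Avg}
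Suppose that all risks equal $r$, and put $\delta_i=e(\theta_i,V)-r$. Then $\E\bar e=r$ and $\E(\bar e-r)^2\le r(1-r)/m$. If the law of $(\delta_1,\dots,\delta_n)$ is also invariant under permutations, as when the networks are numbered at random, then $\bar e$ has minimum MSE for $r$ among the estimates $\sum_i w_i\,e(\theta_i,V)$ with constant weights that sum to $1$.
\end{theorem}
\begin{proof}
Each $m\,e(\theta_i,V)$ is binomial, so $\E\delta_i=0$ and $\E\delta_i^2=r(1-r)/m$. Since $\bar e-r$ is the average of the $\delta_i$, linearity and convexity of the square give the first two claims. It is also the average of the $n$ sums obtained from $\sum_iw_i\delta_i$ by shifting the weights cyclically. Under invariance these sums have the same law, so convexity gives $\E(\bar e-r)^2\le\E(\sum_iw_i\delta_i)^2$.
\end{proof}

\section{Input Cross-Validated Post-Selection}
\label{SE:CV}

We now drop the sampling assumptions. Let $D$ be a finite data set held by the trainer, in which no input has two different labels. This consistency is assumed in \cite{Weng22}. It is needed because no classifier has zero error on a fold containing a conflict.

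\begin{theorem}[Zero error on all splits]
\label{TM:Zero}
Consider PGNN, or NNWT with $d$ smaller than every distance between distinct inputs of $D$. Almost surely, finitely many draws produce a table that has zero validation error for every choice of nonempty $F,V\subseteq D$ simultaneously.
\end{theorem}
\begin{proof}
Each independent draw of $g$ agrees with all labels of $D$ with probability $|Z|^{-|D|}>0$, so almost surely some draw does. Take that table and any $(x,z)\in V$. If an input of $F$ lies within $d$ of $x$, it is $x$ itself, and the output is $z$. Otherwise the output is $g(x)=z$.
\end{proof}

A cross-validated error is an average of such validation errors, so Post-Selection reduces it to zero. With $F=D\setminus V$ and $V$ ranging over the folds, this is Theorem~4 of \cite{Weng24}.

Nothing is lost by choosing a small threshold. The table above is right whenever it is consulted, and the other outputs do not depend on the table. Hence, for any threshold and any split, it has zero error whenever some table does.

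\section{Nest-Cross-Validated Post-Selection}
\label{SE:Nest}

Nesting replaces the folds by a doubly indexed family $V_{ij}\subset D$, with $F_{ij}=D\setminus V_{ij}$. Theorem~\ref{TM:Zero} already covers these splits, so Theorem~5 of \cite{Weng24} follows with no further argument.

Here, as in \cite{Weng24}, the selection consults the labels of the outer folds. Standard nested cross-validation \cite{Varma06} withholds each outer fold from the selection that it assesses, and this changes the outcome.

\begin{theorem}[Withheld outer fold]
\label{TM:Outer}
Fix a nonempty outer fold $W\subset D$. Suppose that PGNN runs are fitted within $D\setminus W$ and that one is selected using only their outputs on $D\setminus W$ and the labels there. Its expected error on $W$ is $1-1/|Z|$, however many runs were tried.
\end{theorem}
\begin{proof}
No input of $W$ lies in a fit set, so every run answers on $W$ from its table. Those entries are independent of everything used in the selection. The selected run's answers on $W$ are therefore still uniform on $Z$.
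\end{proof}

\section{Reporting Issues}
\label{SE:Report}

The warning in \cite{Weng24} against presenting a winning validation score as a test error does not depend on Lost Luck. Under the protocol of Section~\ref{SE:Proto}, $e(\theta_{(1)},V)\le e(\theta_i,V)$ for every $i$, while $r_{(1)}\ge\min_ir_i$. Taking expectations gives the familiar selection bias \cite{Jensen00,Smith06}:
\[
\E e(\theta_{(1)},V)\le\min_i r_i\le\mu_1 .
\]
By Theorem~\ref{TM:False}, substituting $\bar e$ can make the estimate worse. The winner's error on an untouched test set is unbiased for its risk. These results concern estimators and have no bearing on the allegations about particular authors in \cite{Weng24}.

\section{Conclusions}
\label{SE:Concl}

(A) The Lost-Luck Theorem is false as stated, so it has no full-strength proof. (B) With independent validation samples and random tie-breaking, its equality holds exactly when the networks have equal risks. The average validation error is then unbiased, and optimal in the restricted sense of Theorem~\ref{TM:Avg}. (C) Both zero-error theorems for cross-validation follow from one correctly guessed table. A withheld outer fold exposes such guessing.

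\end{document}
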